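\documentclass[10pt,reqno]{article}
\usepackage{a4wide}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\def\DD{\mathbf{\Delta}}
\def\cD{\mathcal{D}}
\def\cL{\mathcal{L}}
\def\cA{\mathcal{A}}
\def\cS{\mathcal{S}}
\def\eps{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\title{Transferability of Graph Neural Networks Beyond Bounded Graphons: a Characterization by Holomorphic Extension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A spectral graph convolutional neural network (GCNN) is transferable if it acts almost identically on graphs that are close to each other. On dense graphs, with closeness measured in cut norm, every Lipschitz filter is known to be transferable at a polynomial rate. We determine what replaces this statement for normalized graphs of arbitrary density and for unbounded Laplacians. In both settings, a polynomial rate forces the filter to be analytic, and the rate can be read off from its extension to the complex plane.

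The results are the following: 1) we compute the optimal H\"older exponent of transferability of every continuous filter, in terms of an explicit family of lenses for normalized graphs, and of the sectors $|\arg z|<\arcsin\theta$ for Laplacians, 2) in both settings we give a necessary and sufficient condition for a linear rate, namely membership in an analytic Besov class, and 3) we show that deep GCNNs inherit the exponent of their filters, with no loss in depth. The upper bounds hold for graphs of different sizes and for their unbounded limits, under purely measure theoretic assumptions. The lower bounds already hold for adding edges to a simple graph, and for Laplacians of finite weighted graphs, respectively.
\end{abstract}

\section{Introduction}

Spectral graph convolutional neural networks (GCNNs) process signals on a graph by alternating filters and pointwise nonlinearities. A filter is a scalar function $h$, and it acts on a graph with graph shift operator (GSO) $\DD$ as the matrix $h(\DD)$. Polynomials \cite{Defferrard}, rational functions \cite{Cayley} and exponentials \cite{Koke26} are all used as filters. Since $h$ makes no reference to a graph, a network trained on one graph can be run on another. It is called \emph{transferable} if it behaves similarly on two graphs whenever they describe the same object \cite{LevieJMLR}.

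Maskey, Levie and Kutyniok \cite{MLK} studied transferability for general continuous filters, with no topological assumptions on the underlying object. For dense graphs that approximate a bounded graphon, they proved that all continuous filters are transferable, and that a little smoothness gives a rate. They also pointed out that bounded graphons miss basic limit objects, such as the Laplace operator behind classical CNNs, and began a theory of unbounded shift operators. Their result in that setting has no rate, concerns single filters, and assumes that the filter approximately commutes with certain spectral projections.

This leaves the question of which filters transfer, and how fast, once the graphon is no longer bounded. We answer it for the two standard kinds of GSO: normalized adjacency matrices of any density, and Laplacians of any scale.

\subsection{Comparison with Other Works}

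Graph limits are defined by the cut norm, both for dense graphs \cite{Lovasz} and for sparse graphs that converge to unbounded graphons \cite{BCCZ}. For bounded graphons, a power of the cut norm controls the operator norm and the Schatten $p$-norms with $p>2$ \cite{Janson}. The analysis in \cite{MLK} combines this fact with perturbation theory in Hilbert space. It gives a polynomial rate in cut norm for Lipschitz filters, and a linear rate in operator norm for filters with Lipschitz derivative.

This route is closed for sparse graphs. For example, random $d$-regular graphs on $n$ nodes, with adjacency matrices divided by $d$, converge to the constant graphon when $d\to\infty$. If $d=o(n)$, adding a disjoint clique on $d+1$ nodes does not change the limit. It does create a second eigenvalue $1$, so there is no convergence in operator norm. We show that the conclusion fails together with the method. A filter that is $C^\infty$ but not analytic has no polynomial rate at all.

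The works surveyed in the next subsection give sufficient conditions for transferability. To our knowledge, no necessary condition on a filter for a rate in cut norm was known in either of our settings.

Several ingredients come from harmonic analysis and operator theory. That $L^p$ multipliers on spaces of exponential growth extend holomorphically goes back to Clerc and Stein \cite{ClercStein}, and the ellipses used below are familiar as $L^p$ spectra of regular trees \cite{FTP}. The angle $\arcsin|1-2/p|$ for symmetric Markov semigroups is due to Liskevich and Perelmuter \cite{LP}. Our proof of the resolvent bound follows the reduction to two points in \cite{CD,HKV}. The linear theory uses Peller's description of Hankel matrices in the injective tensor product of $\ell^1$ with itself, and his idea of bounding functions of operators through Grothendieck's theorem \cite{Peller82,Peller07}. The main new step is a family of pairs of graphs from which the extension of a filter, including its behavior at the ends of the spectrum, can be recovered using cut norm estimates alone. The resulting domain matches the upper bound exactly.

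\subsection{Survey of GCNN Transferability Approaches}

\subsubsection*{Perturbations in Operator Norm}
Linear stability under perturbations of the GSO in operator norm is proved for several classes of filters in \cite{LIK,Gama,Kenlay}. For Laplacians at different resolutions, Koke \cite{Koke23} compares resolvents, and Koke et al.\ \cite{Koke26} compare heat kernels and treat filters that are Laplace transforms. We take the idea of comparing resolvents from this line of work, and measure their difference in the weaker cut norm.

\subsubsection*{Graphs Sampled From a Limit}
Here the graphs are generated from a metric measure space \cite{LevieJMLR} or a graphon \cite{Ruiz}. Relatively sparse random graphs are treated in \cite{Keriven} for filters given by power series, and in \cite{Yan} for polynomial filters. We assume no generative model.

\subsubsection*{Continuity on Spaces of Graph Limits}
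Levin et al.\ \cite{Levin} identify transferability with continuity on a limit space. Message passing networks are Lipschitz in the cut distance of bounded graphons \cite{Levie23}. For sparse graphs, Le and Jegelka \cite{LeJegelka} study polynomial filters on graphops, and Amran, Gilat and Levie \cite{Amran} prove that message passing networks are Lipschitz in the action metric under a bound on the degrees. These networks look a bounded number of hops away from each node. General spectral filters do not, and this is the source of the phenomena below.

\subsection{Summary of the Main Contribution}

We say that a filter transfers with exponent $\theta$ if graphs at distance $\eps$ have filtered operators at distance $O(\eps^\theta)$, uniformly in the graphs and their sizes. Its \emph{transferability exponent} is the supremum of such $\theta\le1$. All distances are cut norms.

\subsubsection*{Normalized Graphs of Arbitrary Density}
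For $0<\theta<1$, let $\Omega_\theta\subset\mathbb C$ be the union, over $u>0$, of the open ellipses centered at $0$ with horizontal semi-axis $\cosh(\theta u)/\cosh u$ and vertical semi-axis $\sinh(\theta u)/\cosh u$. It is a convex lens with corners at $\pm1$, which grows from the interval $(-1,1)$ to the unit disc $\mathbb D$ as $\theta$ goes from $0$ to $1$. The following summarizes Theorems \ref{thm:exponent} and \ref{thm:linear}.

\begin{theorem}[informal]
On normalized graphs, the transferability exponent of a continuous filter $h$ is the supremum of the $\theta$ for which $h$ extends holomorphically to $\Omega_\theta$ and is $\theta$-H\"older at the corners. The rate is linear if and only if $h$ extends holomorphically to $\mathbb D$ and
\[
\int_0^1\max_{|z|=r}|h''(z)|\,dr<\infty .
\]
\end{theorem}

For instance, the exponent of $1/(1+8x^2)$ is exactly $1/2$. Finite smoothness only gives logarithmic rates (Theorem \ref{thm:log}).

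To see why analyticity appears, join two large sets of nodes by a chain of layers that shrink exponentially toward a neck. Modifying the neck involves an exponentially small fraction of the edges, while its effect on the two large sets is given by a Chebyshev coefficient of $h$. A polynomial rate therefore makes these coefficients decay exponentially. Each rate of shrinking contributes one ellipse.

\subsubsection*{Unbounded Laplacians}
Two Laplacians are compared through their resolvents $(1+\cL)^{-1}$. The following summarizes Theorems \ref{thm:exponentL} and \ref{thm:linearL}.

\begin{theorem}[informal]
On Laplacians, the transferability exponent of a continuous filter $h$ with $h(\infty)=0$ is the supremum of the $\theta$ for which $h$ extends holomorphically to the sector $|\arg z|<\arcsin\theta$ and is $\theta$-H\"older at $0$ and $\infty$. The rate is linear if and only if $h$ extends holomorphically to the right half-plane and
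\[
\int_0^\infty\sup_{\re z>x}\big|\big((1+z)^2h(z)\big)''\big|\,dx<\infty .
\]
\end{theorem}

For instance, the low-pass filter $1/(1+\lambda^m)$ with $m\ge2$ has exponent $\sin(\pi/m)$.

\subsubsection*{Deep Networks}
H\"older exponents usually multiply under composition. Theorem \ref{thm:network} shows that this does not happen here.

\begin{theorem}[informal]
In both settings, a GCNN of any depth with Lipschitz activation transfers with every exponent below the smallest exponent of its filters. If all its filters transfer at a linear rate, so does the network.
\end{theorem}

\subsection{Overview}
Section \ref{sec:gcnn} fixes the GSOs and networks, and Section \ref{sec:graphon} their limit objects. Section \ref{sec:framework} defines the moduli of transferability and the complex domains that govern them. The main results are stated in Section \ref{sec:main}. The longer proofs are in the Appendix.

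\section{Graph Convolutional Neural Networks (GCNN)}\label{sec:gcnn}

\subsection{Graph Shift Operators}
A GSO on $n$ nodes is a symmetric matrix $\DD\in\mathbb R^{n\times n}$.

\begin{definition}
Let $\DD$ be a GSO.
\begin{itemize}
\item[$(1)$] $\DD$ is \emph{normalized} if $\sum_j|\DD_{ij}|\le1$ for every $i$.
\item[$(2)$] $\DD$ is a \emph{combinatorial Laplacian} if its off-diagonal entries are nonpositive and its rows sum to zero.
\end{itemize}
\end{definition}

The adjacency matrix of a graph with degrees at most $d$, divided by $d$, is normalized. Dense graphs correspond to $d=n$. No bound is placed on the entries of a combinatorial Laplacian.

\subsection{Graph Filters and Networks}
A \emph{filter} is a real continuous function $h$, defined on $[-1,1]$ for normalized GSOs and on $[0,\infty]$ for Laplacians. The matrix $h(\DD)$ is given by the spectral theorem. We use the architecture of \cite{MLK}.

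\begin{definition}
A \emph{spectral network} $\phi$ with $L$ layers consists of widths $F_0,\dots,F_L$, filters $h_l^{jk}$, real weights $m_l^{jk}$ and a Lipschitz activation $\rho:\mathbb R\to\mathbb R$. Its realization $\phi_\DD$ maps real input features $(x_0^k)_{k\le F_0}$ to $(x_L^j)_{j\le F_L}$, where
\begin{equation}\label{eq:network}
x_l^j=\rho\Big(\sum_{k=1}^{F_{l-1}}m_l^{jk}\,h_l^{jk}(\DD)\,x_{l-1}^k\Big).
\end{equation}
\end{definition}

\section{Graphon Analysis}\label{sec:graphon}

\subsection{The Cut Norm}
We write $L^p$ for the complex space $L^p[0,1]$, $\|\cdot\|_{p\to q}$ for the operator norm from $L^p$ to $L^q$, and $\langle f,g\rangle=\int fg$, without conjugation. The \emph{cut norm} of a bounded operator $T$ on $L^2$ is
\[
\|T\|_\square=\|T\|_{\infty\to1}=\sup\{|\langle f,Tg\rangle| : |f|\le1,\ |g|\le1\}\le\|T\|_{2\to2}.
\]
For an integral operator $T_Wf(x)=\int W(x,y)f(y)\,dy$, it equals the usual cut norm of $W$ up to an absolute factor \cite{Janson}. If $W\ge0$, it equals $\iint W$.

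A vector $\mathbf x\in\mathbb C^n$ induces the step function $\psi_{\mathbf x}$ on the partition of $[0,1]$ into $n$ equal intervals. Accordingly, the cut norm of an $n\times n$ matrix is $\|M\|_\square=\frac1n\max|f^{\top}Mg|$, over vectors with entries of modulus at most $1$.

\subsection{Degree-Bounded Graphons}

\begin{definition}
A \emph{degree-bounded graphon} is a symmetric measurable $W:[0,1]^2\to\mathbb R$ with $\int|W(x,y)|\,dy\le1$ for almost every $x$. We denote the set of the corresponding shift operators $T_W$ by $\cD$.
\end{definition}

The function $W$ need not be bounded, or even square integrable. Every $A\in\cD$ is a contraction on all $L^p$ and is self-adjoint on $L^2$. A normalized GSO $\DD$ induces the element of $\cD$ that acts as $\DD$ on step functions and as zero on their orthogonal complement. The random walk matrix of any weighted graph also lies in $\cD$, if the intervals are given lengths proportional to the degrees.

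\subsection{Graphon Laplacians}

\begin{definition}
Let $\cL$ be a nonnegative self-adjoint operator, densely defined in a closed subspace $\mathcal H\subset L^2$. For continuous $k:[0,\infty]\to\mathbb C$, we let $k(\cL)$ act as $k(\infty)$ on $\mathcal H^\perp$. We call $\cL$ a \emph{graphon Laplacian} if $t(t+\cL)^{-1}\in\cD$ for all $t>0$. The distance between two graphon Laplacians is
\[
d(\cL,\cL')=\|(1+\cL)^{-1}-(1+\cL')^{-1}\|_\square .
\]
\end{definition}

\begin{example}
A combinatorial Laplacian $\DD$ induces a graphon Laplacian on the space of step functions, since $t(t+\DD)^{-1}$ is a stochastic matrix. The Laplace operator on the circle is a graphon Laplacian. A comparison in the Fourier basis shows that its finite difference approximation on $n$ points is at distance $O(1/n)$ from it.
\end{example}

Graphon Laplacians can be approximated using $\cD$. For $s>0$, put
\begin{equation}\label{eq:yosida}
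A_s=s(s+s^{-1}+\cL)^{-1}\in\cD,\qquad \Lambda_s=s(I-A_s).
\end{equation}
Then $\|A_s\|_{2\to2}<1$. The maps $\lambda\mapsto s-s^2/(s+s^{-1}+\lambda)$ converge uniformly to the identity of the compact space $[0,\infty]$ as $s\to\infty$. Hence $k(\Lambda_s)\to k(\cL)$ in $L^2$ operator norm for every continuous $k$ on $[0,\infty]$. By Fatou's lemma, uniform bounds on $\|k(\Lambda_s)\|_{p\to p}$ pass to $k(\cL)$.

Let $T$ be an element of $\cD$ or a graphon Laplacian. Functions of $T$ are symmetric for $\langle\cdot,\cdot\rangle$, so they have the same norm on $L^p$ and on $L^{p'}$, where $1/p+1/p'=1$. Formula \eqref{eq:network} defines a network $\phi_T$ on real functions in $L^2$. If $T$ is induced by $\DD$, then $h(T)\psi_{\mathbf x}=\psi_{h(\DD)\mathbf x}$, and therefore $\phi_T(\psi_{\mathbf x})=\psi_{\phi_\DD(\mathbf x)}$. As in \cite{MLK}, this is how graphs of different sizes are compared.

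\section{The Transferability Framework}\label{sec:framework}

\subsection{Moduli of Transferability}

\begin{definition}
Let $h$ be a filter and $\eps>0$.
\begin{itemize}
\item[$(1)$] $\omega_h(\eps)$ is the supremum of $\|h(A)-h(B)\|_\square$ over $A,B\in\cD$ with $\|A-B\|_\square\le\eps$.
\item[$(2)$] $\omega_h^+(\eps)$ is the same supremum, restricted to the following pairs: $d\in\mathbb N$ is arbitrary, $G\subset G'$ are simple graphs on the same nodes with degrees at most $d$, and $A,B$ are their adjacency matrices divided by $d$.
\item[$(3)$] $\nu_h(\eps)$ is the supremum of $\|h(\cL)-h(\cL')\|_\square$ over graphon Laplacians with $d(\cL,\cL')\le\eps$.
\item[$(4)$] $\nu_h^+(\eps)$ is the same supremum, restricted to combinatorial Laplacians of equal size.
\end{itemize}
The \emph{exponent} of any of these moduli $\omega$ is $e(\omega)=\sup\{\theta\in[0,1]:\omega(\eps)=O(\eps^\theta)\}$.
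\end{definition}

All four moduli are at most $2\|h\|_\infty$, so a bound $O(\eps^\theta)$ for small $\eps$ holds for all $\eps$. We prove upper bounds for $\omega_h$ and $\nu_h$. They apply to graphs of any two sizes, under any relabeling, and to limit objects. We prove lower bounds for the smaller moduli $\omega_h^+$ and $\nu_h^+$. In item (2), $\|A-B\|_\square$ is the number of added edges divided by $dn/2$. The lower bounds concern the numbers $\langle f,h(A)g\rangle$, which do not change when a graph is relabeled together with its signals.

The next lemma lets us test the restricted moduli on more convenient objects.

\begin{lemma}\label{lem:reduction}
Let $h$ be a filter.
\begin{itemize}
\item[$(1)$] If $0\le W\le U$ are degree-bounded graphons, then $\|h(T_W)-h(T_U)\|_\square\le\omega_h^+\big(\iint(U-W)\big)$.
\item[$(2)$] $|h(x)-h(y)|\le2\omega_h^+(|x-y|)$ for $x,y\in[-1,1]$.
\item[$(3)$] Let $A,B$ be symmetric matrices with $\sum_j\max(|A_{ij}|,|B_{ij}|)\le1$ for all $i$. Let $s>0$, $\Lambda=s(I-A)$ and $\Lambda'=s(I-B)$. Then
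\[
\|h(\Lambda)-h(\Lambda')\|_\square\le\nu_h^+\big(\|(1+\Lambda)^{-1}-(1+\Lambda')^{-1}\|_\square\big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(1) Average $W$ and $U$ over the squares of the $n\times n$ grid. This gives normalized matrices $0\le A\le B$, entrywise, with $\|B-A\|_\square=\iint(U-W)$. The induced operators converge strongly to $T_W$ and $T_U$, and so do continuous functions of them. It is thus enough to treat $A$ and $B$. Rounding $A$ and $B-A$ down and using continuity, we may assume that their entries are multiples of $1/d$.

Replace each node $i$ by a class of $2d$ nodes. Decompose the complete bipartite graph between classes $i\ne j$, and the complete graph on a class when $i=j$, into perfect matchings. Let $G$ contain the first $dA_{ij}$ of these matchings, and $G'$ the first $dB_{ij}$. Then $G\subset G'$, the degrees are at most $d$, and the two GSOs are at distance $\|B-A\|_\square$. On signals that are constant on classes, they act as $A$ and $B$. This proves (1).

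(2) For $x\in[0,1]$, let $W_x$ equal $2x$ on the two off-diagonal quarters of $[0,1]^2$, and $0$ elsewhere. It has eigenvalues $\pm x$, with eigenfunctions of modulus one that do not depend on $x$. By (1), $|h(x)-h(y)|\le\omega_h^+(|x-y|)$ when $x$ and $y$ have the same sign. Otherwise, pass through $0$.

(3) Increase the diagonal of the matrix $(\max(|A_{ij}|,|B_{ij}|))$ to obtain a symmetric stochastic matrix $S$. Put
\[
\hat A=\frac12\begin{pmatrix}S+A&S-A\\S-A&S+A\end{pmatrix},
\]
and define $\hat B$ likewise. Then $s(I-\hat A)$ and $s(I-\hat B)$ are combinatorial Laplacians. They agree on vectors $(f,f)$, and act as $\Lambda$ and $\Lambda'$ on vectors $(f,-f)$. For any function $k$, the difference of their images under $k$ is therefore $\frac12\left(\begin{smallmatrix}D&-D\\-D&D\end{smallmatrix}\right)$, where $D=k(\Lambda)-k(\Lambda')$. This matrix has the same cut norm as $D$. Apply this to $k=h$ and to $k(\lambda)=1/(1+\lambda)$.
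\end{proof}

\subsection{Lenses and Sectors}

\begin{definition}\label{def:domains}
For $0<\theta<1$ and $u>0$, let
\[
E_{\theta,u}=\Big\{\frac{\cosh w}{\cosh u}:|\re w|<\theta u\Big\},\qquad
\Omega_\theta=\bigcup_{u>0}E_{\theta,u},\qquad
\Sigma_\theta=\{z\ne0:|\arg z|<\arcsin\theta\}.
\]
\begin{itemize}
\item[$(1)$] $\cA_\theta$ is the set of filters on $[-1,1]$ that extend holomorphically from $(-1,1)$ to $\Omega_\theta$ and satisfy there, for some $C$,
\[
|h(z)-h(1)|\le C|z-1|^\theta,\qquad |h(z)-h(-1)|\le C|z+1|^\theta .
\]
\item[$(2)$] $\cS_\theta$ is the set of filters on $[0,\infty]$ that extend holomorphically from $(0,\infty)$ to $\Sigma_\theta$ and satisfy there, for some $C$,
\[
|h(z)-h(0)|\le C|z|^\theta,\qquad |h(z)-h(\infty)|\le C|z|^{-\theta}.
\]
\end{itemize}
\end{definition}

The set $E_{\theta,u}$ is the ellipse described in the introduction. Thus $\Omega_\theta$ is open, is symmetric about both axes and contains $(-1,1)$, and $\bigcup_{\theta<1}\Omega_\theta=\mathbb D$.

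\begin{lemma}\label{lem:geometry}
Let $0<\theta<\vartheta<1$.
\begin{itemize}
\item[$(1)$] $\Omega_\theta$ is convex, and $\overline{\Omega_\theta}\setminus\{\pm1\}\subset\Omega_\vartheta$.
\item[$(2)$] There are $\delta,C>0$ such that every $z\in1-\Sigma_\theta$ with $|1-z|<\delta$ has the form $\cosh(u\sigma)/\cosh u$, where $0<u\le\min(1,C|1-z|^{1/2})$, $|\sigma|\le2$ and $|\re\sigma|<\vartheta$.
\item[$(3)$] The sets $s(1-\Omega_\theta)$ increase with $s>0$, and their union is $\Sigma_\theta$.
\item[$(4)$] There is $c>0$ with $\dist(z,\Omega_\theta)\ge c\min(|z-1|,|z+1|)$ for all $z\in\partial\Omega_\vartheta$.
\end{itemize}
\end{lemma}

From now on, an exponent $\theta\in(0,1]$ comes with the conjugate indices
\begin{equation}\label{eq:p}
p=\frac2{1-\theta},\qquad p'=\frac2{1+\theta}.
\end{equation}

\begin{lemma}\label{lem:resolvent}
Let $0<\theta<1$, let $A\in\cD$ and let $\cL$ be a graphon Laplacian. For $z$ outside $\overline{\Omega_\theta}$ and outside $\overline{\Sigma_\theta}$, respectively,
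\[
\|(z-A)^{-1}\|_{p\to p}\le\frac1{\dist(z,\Omega_\theta)},\qquad
\|(z-\cL)^{-1}\|_{p\to p}\le\frac1{\dist(z,\Sigma_\theta)} .
\]
\end{lemma}

The two lemmas are proved in \ref{app:geometry} and \ref{app:resolvent}.

\section{Main Results on Transferability}\label{sec:main}

We begin with the rates that smoothness provides. We then characterize polynomial and linear rates for normalized graphs, do the same for unbounded Laplacians, and end with networks.

\subsection{Asymptotic Transferability and Logarithmic Rates}

\begin{theorem}\label{thm:log}
For every filter, $\omega_h(\eps)\to0$, respectively $\nu_h(\eps)\to0$, as $\eps\to0$. Moreover, let $\alpha>0$ be a non-integer.
\begin{itemize}
\item[$(1)$] If $h\in C^\alpha[-1,1]$, then $\omega_h(\eps)=O\big(\log^{-\alpha}(1/\eps)\big)$.
\item[$(2)$] If $\omega_h^+(\eps)=O\big(\log^{-\alpha}(1/\eps)\big)$, then $h$ is of class $C^\alpha$ on compact subintervals of $(-1,1)$.
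\end{itemize}
\end{theorem}

The proof is given in \ref{app:log}. As an illustration, the filter $|x|^{5/2}$ is linearly stable in operator norm by \cite{MLK}. Under the addition of an $\eps$-fraction of edges, its modulus is not even $O(\log^{-3}(1/\eps))$.

\subsection{The Transferability Exponent of a Graph Filter}

We state the upper bound in a form that can be iterated through the layers of a network.

\begin{proposition}\label{prop:upper}
Let $0<\theta<\beta<1$ and $h\in\cA_\beta$. There is a constant $C$ such that, for all $A,B\in\cD$,
\begin{equation}\label{eq:upper}
\|h(A)\|_{p\to p}\le C,\qquad \|h(A)-h(B)\|_{p\to p'}\le C\|A-B\|_\square^\theta .
\end{equation}
\end{proposition}

The converse is the core of the paper.

\begin{proposition}\label{prop:extension}
Let $0<\theta<\beta\le1$, and suppose that $\omega_h^+(\eps)\le M\eps^\beta$ for all $\eps>0$. Then $h$ extends holomorphically to $\Omega_\theta$, and
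\[
|h(z)-h(\pm1)|\le CM|z\mp1|^\beta\qquad(z\in\Omega_\theta),
\]
where $C$ depends only on $\theta$ and $\beta$.
\end{proposition}

The proofs are given in \ref{app:upper} and \ref{app:extension}. Below, the supremum of the empty set is $0$.

\begin{theorem}\label{thm:exponent}
For every filter $h$ on $[-1,1]$,
\[
e(\omega_h)=e(\omega_h^+)=\sup\{\theta\in(0,1):h\in\cA_\theta\}.
\]
In particular, a filter that transfers at some polynomial rate is real analytic on $(-1,1)$.
\end{theorem}

\begin{proof}
Denote the supremum by $\theta_*$. Since $\|\cdot\|_\square\le\|\cdot\|_{p\to p'}$, Proposition \ref{prop:upper} gives $\theta_*\le e(\omega_h)$. Since $\omega_h^+\le\omega_h$, we have $e(\omega_h)\le e(\omega_h^+)$. Proposition \ref{prop:extension} gives $e(\omega_h^+)\le\theta_*$.
\end{proof}

\begin{example}
The exponent of a rational filter is the supremum of the $\theta$ for which $\Omega_\theta$ contains no pole. For $h(x)=1/(1+x^2/y^2)$ with $0<y<1$, it is the solution $\theta$ of
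\[
\max_{u>0}\frac{\sinh(\theta u)}{\cosh u}=y .
\]
At $\theta=1/2$ the left side is $\max_{v>0}v/(1+2v^2)=1/\sqrt8$. Hence $1/(1+8x^2)$ has exponent $1/2$. A nonzero filter that vanishes on an interval has exponent $0$, however smooth it is.
\end{example}

\subsection{Linear Transferability of Graph Filters}

For a holomorphic function $v$ on $\mathbb D$, put
\[
\|v\|_{B}=|v'(0)|+\int_0^1\max_{|z|=r}|v''(z)|\,dr .
\]
This seminorm defines the analytic Besov class $B^1_{\infty,1}$.

\begin{theorem}\label{thm:linear}
For a filter $h$ on $[-1,1]$, the following are equivalent.
\begin{itemize}
\item[$(1)$] $\omega_h(\eps)=O(\eps)$.
\item[$(2)$] $\omega_h^+(\eps)=O(\eps)$.
\item[$(3)$] $h$ extends holomorphically to $\mathbb D$, and $\|h\|_B<\infty$.
\end{itemize}
In this case, $\sup_\eps\omega_h(\eps)/\eps$ and $\sup_\eps\omega^+_h(\eps)/\eps$ equal $\|h\|_B$ up to absolute factors, and \eqref{eq:upper} holds with $\theta=1$.
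\end{theorem}

The proof is given in \ref{app:linear}. Since $\|h\|_B$ bounds $|h'|$ on $\mathbb D$, a rational filter transfers linearly if and only if it has no pole in the closed unit disc.

\subsection{Transferability Between Unbounded Laplacians}

Constants cancel in $h(\cL)-h(\cL')$, so in this subsection we assume that $h(\infty)=0$.

\begin{proposition}\label{prop:laplace}
Let $0<\theta<\beta\le1$.
\begin{itemize}
\item[$(1)$] If $\beta<1$ and $h\in\cS_\beta$, there is a constant $C$ such that, for all graphon Laplacians $\cL,\cL'$,
\begin{equation}\label{eq:upperL}
\|h(\cL)\|_{p\to p}\le C,\qquad\|h(\cL)-h(\cL')\|_{p\to p'}\le C\,d(\cL,\cL')^\theta .
\end{equation}
\item[$(2)$] If $\nu_h^+(\eps)=O(\eps^\beta)$, then $h$ extends holomorphically to $\Sigma_\theta$, where it satisfies $|h(z)-h(0)|\le C|z|^\beta$ and $|h(z)|\le C|z|^{-\beta}$.
\end{itemize}
\end{proposition}

The proof is given in \ref{app:laplace}. The function in (2) is bounded on $\Sigma_\theta$, so it belongs to $\cS_\theta$. The argument for Theorem \ref{thm:exponent} now gives the following.

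\begin{theorem}\label{thm:exponentL}
For every filter $h$ on $[0,\infty]$,
\[
e(\nu_h)=e(\nu_h^+)=\sup\{\theta\in(0,1):h\in\cS_\theta\}.
\]
\end{theorem}

\begin{theorem}\label{thm:linearL}
For a filter $h$ on $[0,\infty]$ with $h(\infty)=0$, the following are equivalent.
\begin{itemize}
\item[$(1)$] $\nu_h(\eps)=O(\eps)$.
\item[$(2)$] $\nu_h^+(\eps)=O(\eps)$.
\item[$(3)$] $h$ extends holomorphically to $\{\re z>0\}$, and $h_2(z)=(1+z)^2h(z)$ satisfies
\begin{equation}\label{eq:halfplane}
\int_0^\infty\sup_{\re z>x}|h_2''(z)|\,dx<\infty .
\end{equation}
\end{itemize}
In this case, \eqref{eq:upperL} holds with $\theta=1$.
\end{theorem}

The proof is given in \ref{app:linearL}. Condition \eqref{eq:halfplane} says that $h_2'$ lies in the Besov algebra studied in \cite{BGT}.

\begin{example}
Theorems \ref{thm:exponentL} and \ref{thm:linearL} give the following values.
\begin{center}\upshape
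\begin{tabular}{lcc}
filter & exponent & linear rate\\\hline
rational, with all poles in $\re z<0$ & $1$ & yes\\
nonconstant Cayley filter \cite{Cayley}, with poles on the imaginary axis & $1$ & no\\
heat filter $e^{-\lambda}$ & $1$ & no\\
Gaussian $e^{-\lambda^2}$ & $1/\sqrt2$ & no\\
$1/(1+\lambda^m)$, $m\ge2$ & $\sin(\pi/m)$ & no\\
nonzero and compactly supported & $0$ & no
\end{tabular}
\end{center}
\end{example}

\begin{remark}
In \cite{MLK}, errors for unbounded operators are measured after compression by the projection $P$ onto a Paley--Wiener space. For the Laplace operator, this is a finite dimensional space of bounded functions, so $\|PXP\|_{2\to2}\le C_P\|X\|_\square$. Our bounds thus give rates for these errors as well, with no commutation hypothesis. The assumptions are different: we compare resolvents rather than compressions, and our filters have a limit at infinity.
\end{remark}

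\subsection{Non-Asymptotic Transferability of Graph Neural Networks}

The norm of a tuple of features is the maximum of their norms.

\begin{theorem}\label{thm:network}
Let $\phi$ be a spectral network, in either of the two settings. Suppose that $0<\theta<1$ and all filters of $\phi$ have exponent greater than $\theta$, or that $\theta=1$ and all filters transfer linearly. There is a constant $C$, depending only on $\phi$ and $\theta$, such that
\[
\|\phi_T(x)-\phi_{T'}(y)\|_{p'}\le C\Big((1+\|x\|_p)\,\eps^\theta+\|x-y\|_{p'}\Big)
\]
for all real $x\in(L^p)^{F_0}$ and $y\in(L^2)^{F_0}$. Here either $T,T'\in\cD$ and $\eps=\|T-T'\|_\square$, or $T,T'$ are graphon Laplacians and $\eps=d(T,T')$.
\end{theorem}

\begin{proof}
By the preceding results, every filter of $\phi$ satisfies \eqref{eq:upper} or \eqref{eq:upperL}. By symmetry, it is also uniformly bounded on $L^{p'}$. Let $x_l$ and $y_l$ be the features of the two realizations in layer $l$. The $L^p$ bound and the inequality $|\rho(t)|\le C(1+|t|)$ give $\|x_l\|_p\le C(1+\|x\|_p)$ for all $l$. For each filter $h$, write
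\[
h(T)x^k_{l-1}-h(T')y^k_{l-1}=\big(h(T)-h(T')\big)x^k_{l-1}+h(T')\big(x^k_{l-1}-y^k_{l-1}\big).
\]
Since $\rho$ is Lipschitz, it follows that
\[
\|x_l-y_l\|_{p'}\le C\eps^\theta\|x_{l-1}\|_p+C\|x_{l-1}-y_{l-1}\|_{p'} .
\]
The claim follows by induction on $l$.
\end{proof}

\begin{remark}
The hypothesis is sharp for the class of networks built from a given set of filters. With the ReLU activation, $h(T)x=\rho(h(T)x)-\rho(-h(T)x)$. Hence, if the conclusion holds for all one-layer networks using $h$, then the modulus of $h$ is $O(\eps^\theta)$.
\end{remark}

\section{Conclusions}

Beyond bounded graphons, transferability in cut norm is governed by the behavior of the filter off the real line, even though all operators involved are self-adjoint. Theorems \ref{thm:exponent} and \ref{thm:exponentL} give the exponent of every continuous filter, Theorems \ref{thm:linear} and \ref{thm:linearL} characterize the linear rate, and Theorem \ref{thm:network} carries both to deep networks. For rational filters this is a design rule: a linear rate is obtained exactly by keeping the poles outside the closed unit disc, or in the open left half-plane for Laplacians.

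These are worst case statements over all degrees, and restricted families of graphs may allow better rates. When the exponent lies strictly between $0$ and $1$, we do not determine whether it is attained.

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:geometry}}\label{app:geometry}

The support function of $E_{\theta,u}$ in the direction $e^{i\alpha}$ is
\begin{equation}\label{eq:support}
\frac{\sqrt{\sinh^2(\theta u)+\cos^2\alpha}}{\cosh u}.
\end{equation}

(1) Define $\varphi$ on $(1,\infty)$ by $\varphi(\cosh^2u)=\sinh^2(\theta u)$. Its derivative $\theta\sinh(2\theta u)/\sinh(2u)$ decreases in $u$, so $\varphi$ is concave. In the parameter $\tau=1/\cosh^2u\in(0,1)$, the square of \eqref{eq:support} is $\tau\varphi(1/\tau)+\tau\cos^2\alpha$. This is concave in $\tau$, and so is its square root. Hence a convex combination of points from two of the ellipses lies in the ellipse whose parameter $\tau$ is the same combination of the two parameters. Thus $\Omega_\theta$ is convex.

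Next, let $z_n\in E_{\theta,u_n}$ converge to $z$, and assume that $u_n\to u\in[0,\infty]$. If $0<u<\infty$, then $z\in\overline{E_{\theta,u}}\subset E_{\vartheta,u}$. If $u=0$, then $z\in[-1,1]$. If $u=\infty$, then $z=0$.

(2) Write $1-z=re^{i\gamma}$, where $|\gamma|<\arcsin\theta$, and put $u=(r/\cos\gamma)^{1/2}$. The entire function $\xi\mapsto\cosh\sqrt\xi=1+\xi/2+\cdots$ is invertible near $0$. For small $r$, the equation
\[
\cosh\sqrt\xi=z\cosh u=1+u^2/2-re^{i\gamma}+O(r^2)
\]
therefore has a solution
\[
\xi=u^2\big(1-2e^{i\gamma}\cos\gamma+O(r)\big)=u^2\big(-e^{2i\gamma}+O(r)\big).
\]
So $\xi=(u\sigma)^2$ with $\sigma=ie^{i\gamma}+O(r)$, and $|\re\sigma|\le\theta+O(r)$. All error terms are uniform in $\gamma$.

(3) Since $\sinh(\theta u)\le\theta\sinh u$, the quantity \eqref{eq:support} is at most $\theta$ when $\cos\alpha=\theta$. Every $x+iy\in\Omega_\theta$ thus satisfies $\theta x+\sqrt{1-\theta^2}\,|y|<\theta$, which means that $1-\Omega_\theta\subset\Sigma_\theta$. The dilates increase because $1-\Omega_\theta$ is open and convex with $0$ on its boundary. By (2), their union contains $\Sigma_{\theta_1}$ for every $\theta_1<\theta$.

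(4) Choose $\theta<\theta_1<\vartheta$. By (2), a point $z\in\partial\Omega_\vartheta$ near $1$ lies outside $1-\Sigma_{\theta_1}$. Its distance from $1-\Sigma_\theta\supset\Omega_\theta$ is therefore at least $c|z-1|$. The corner $-1$ is symmetric. Away from the corners, use (1) and compactness. \qed

\subsection{Proof of Lemma \ref{lem:resolvent}}\label{app:resolvent}

For $a\in\mathbb C$, write $a^*=\bar a|a|^{p-2}$. If $a,b\ne0$, we can write $|a|^p=\kappa e^u$ and $|b|^p=\kappa e^{-u}$ with $u\in\mathbb R$. Let $\gamma=\arg(b/a)$. Since $1-2/p=\theta$,
\[
ba^*+ab^*=\kappa\big(e^{\theta u+i\gamma}+e^{-\theta u-i\gamma}\big)=(|a|^p+|b|^p)\,\frac{\cosh(\theta u+i\gamma)}{\cosh u}\in(|a|^p+|b|^p)\,\overline{\Omega_\theta}.
\]
The inclusion also holds if $ab=0$. Let $A=T_W$ and $\|f\|_p=1$. Then
\[
\langle Af,f^*\rangle=\frac12\iint W(x,y)\big(f(y)f(x)^*+f(x)f(y)^*\big)\,dx\,dy,
\]
and $\frac12\iint|W(x,y)|\,(|f(x)|^p+|f(y)|^p)\,dx\,dy\le1$. The set $\overline{\Omega_\theta}$ is convex and symmetric about $0$, so $\langle Af,f^*\rangle\in\overline{\Omega_\theta}$. As $\|f^*\|_{p'}=1$,
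\[
\|(z-A)f\|_p\ge|z-\langle Af,f^*\rangle|\ge\dist(z,\Omega_\theta).
\]
The complement of $\overline{\Omega_\theta}$ thus contains no approximate eigenvalue of $A$ on $L^p$, and hence no boundary point of the spectrum. It is connected and unbounded, so it lies in the resolvent set. The inverse on $L^p$ is the restriction of the inverse on $L^2\supset L^p$. This proves the first bound.

Apply it to the operator $A_s$ from \eqref{eq:yosida}. By Lemma \ref{lem:geometry}(3),
\[
\|(z-\Lambda_s)^{-1}\|_{p\to p}\le\frac1{\dist(z,s(1-\Omega_\theta))}\le\frac1{\dist(z,\Sigma_\theta)} .
\]
Letting $s\to\infty$ gives the second bound. \qed

\subsection{Proof of Proposition \ref{prop:upper}}\label{app:upper}

We use two general facts. By the Riesz--Thorin theorem and \eqref{eq:p},
\begin{equation}\label{eq:RT}
\|X\|_{p\to p'}\le\|X\|_{2\to2}^{1-\theta}\,\|X\|_\square^\theta .
\end{equation}
Next, if $R$ and $R'$ are two resolvents, the identity $R(z)=(I+(z_0-z)R(z))R(z_0)$ and its counterpart for $R'$ give
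\begin{equation}\label{eq:move}
R(z)-R'(z)=\big(I+(z_0-z)R(z)\big)\big(R(z_0)-R'(z_0)\big)\big(I+(z_0-z)R'(z)\big).
\end{equation}

Let $R(z)=(z-A)^{-1}$, $R'(z)=(z-B)^{-1}$ and $\eps=\|A-B\|_\square$. By \eqref{eq:RT}, affine filters satisfy \eqref{eq:upper}. We may therefore assume that $h(\pm1)=0$. Then $|h(z)|\le Ct^\beta$ on $\Omega_\beta$, where $t=t(z)=\min(|z-1|,|z+1|)$.

Fix $\vartheta\in(\theta,\beta)$. The curve $\partial\Omega_\vartheta$ is convex, so its length inside a disc of radius $r$ is at most $2\pi r$. Consequently $\int_{\partial\Omega_\vartheta}t^{\gamma-1}|dz|<\infty$ for every $\gamma>0$. Cauchy's formula
\[
h(x)=\frac1{2\pi i}\int_{\partial\Omega_\vartheta}\frac{h(z)}{z-x}\,dz
\]
holds for $x\in(-1,1)$. By Lemma \ref{lem:geometry}(4), the integrand is $O(t^{\beta-1})$ uniformly in $x$. The formula thus extends to $x=\pm1$, and we may substitute $A$ or $B$ for $x$.

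On the contour, Lemmas \ref{lem:geometry}(4) and \ref{lem:resolvent} bound $R(z)$ and $R'(z)$ by $C/t$ on both $L^p$ and $L^{p'}$. This gives $\|h(A)\|_{p\to p}\le C$.

For the difference, let $z_0=\pm(1+t)$, with the sign of the corner nearest to $z$. Then $|z-z_0|\le2t$. By the Neumann series, $R(z_0)$ and $R'(z_0)$ have norm at most $1/t$ on $L^1$, $L^2$ and $L^\infty$. Their difference $R(z_0)(A-B)R'(z_0)$ therefore has cut norm at most $\eps/t^2$, and $L^2$ operator norm at most $2/t$. By \eqref{eq:RT} and \eqref{eq:move},
\[
\|R(z)-R'(z)\|_{p\to p'}\le Ct^{-1-\theta}\eps^\theta .
\]
Hence $\|h(A)-h(B)\|_{p\to p'}\le C\eps^\theta\int_{\partial\Omega_\vartheta}t^{\beta-\theta-1}|dz|\le C\eps^\theta$. \qed

\subsection{Proof of Proposition \ref{prop:extension}}\label{app:extension}

Fix $u>0$, and put
\[
b=\frac1{\cosh u},\qquad\eta=\frac{\tanh u}2,\qquad H(t)=h(b\cos t).
\]
Let $a_n=a_{-n}$ be the Fourier coefficients of $H$. The following lemma holds for every filter $h$ on $[-1,1]$.

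\begin{lemma}\label{lem:neck}
There is a sequence $(d_n)_{n\ge0}$ with the following properties.
\begin{itemize}
\item[$(1)$] For $n\ge1$, we have $a_n=\dfrac b{2\eta}(d_{n-1}-d_{n+1})-d_n$.
\item[$(2)$] For integers $m\ge0$ and $K\ge1/u$, the polynomial
\[
\Phi_{m,K}(\zeta)=\frac1K\sum_{i,j=0}^{K-1}d_{m+i+j}\,\zeta^{m+i+j}
\]
satisfies $\max_{|\zeta|=1}|\Phi_{m,K}(\zeta)|\le96\,\omega_h^+\big(16\,\eta K^{-1}e^{-u(m-1)}\big)$.
\end{itemize}
\end{lemma}

\begin{proof}
On $\ell^2(\mathbb Z)$, let $(Jx)_j=\frac b2(x_{j-1}+x_{j+1})$, let $P$ be the projection onto coordinate $0$, and let $J'=J+\eta P$. We first realize $J$ and $J'$ as degree-bounded graphons in which coordinate $0$ has very small measure. Let $N=\lfloor m/2\rfloor$ and
\[
w_j=\min\Big\{\tfrac14e^{u|j|}+\tfrac34e^{-u|j|},\ \ e^{uN},\ \ e^{u(2N+K-|j|)}\Big\}.
\]
Each of the three sequences $v$ in the minimum satisfies $(J'v)_j\le v_j$ for $j\ne0$, since $b\cosh u=1$. At $j=0$ the minimum is attained by the first sequence, for which
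\[
(J'v)_0=b\big(\cosh u-\tfrac12\sinh u\big)+\eta=1=v_0 .
\]
The entries of $J'$ are nonnegative, so $Jw\le J'w\le w$.

We have $e^{uN}/4\le w_j\le e^{uN}$ for $N\le|j|\le N+K$. If $|j|$ is at distance $k$ from this range, then $w_j\le e^{u(N-k)}$. Since $K\ge1/u$, the sum $Z=\sum_jw_j^2$ satisfies
\[
\tfrac1{16}Ke^{2uN}\le Z\le(2K+2+2/u)e^{2uN}\le6Ke^{2uN}.
\]
Partition $[0,1]$ into intervals $I_j$ of lengths $\mu_j=w_j^2/Z$. Then
\begin{equation}\label{eq:masses}
\mu_0\le16K^{-1}e^{-u(m-1)},\qquad\mu_j\ge\frac1{96K}\quad(N\le j\le N+K).
\end{equation}
On $I_i\times I_j$, set $W=J_{ij}/\sqrt{\mu_i\mu_j}$ and $U=J'_{ij}/\sqrt{\mu_i\mu_j}$. The degree of $U$ on $I_i$ is $(J'w)_i/w_i\le1$. Thus $0\le W\le U$ are degree-bounded graphons, and $\iint(U-W)=\eta\mu_0$. The isometry $e_j\mapsto\mu_j^{-1/2}\chi_{I_j}$ carries $J$ and $J'$ to $T_W$ and $T_U$, which vanish on the orthogonal complement of its range. In particular $\|J'\|\le1$, and $D=h(J')-h(J)$ is defined. It does not depend on $m$ or $K$.

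We claim that $D_{ij}$ depends only on $|i|+|j|$. For $h(x)=1/(z-x)$ with $z>1$, the entries of $h(J)$ have the form $c\,\xi^{|i-j|}$. By the resolvent formula for a perturbation of rank one, $D$ is a multiple of $h(J)Ph(J)$, whose entries are $c^2\xi^{|i|+|j|}$. These functions $h$ span a dense subspace of $C[-1,1]$, which proves the claim. We define $d_n$ by $D_{ij}=d_{|i|+|j|}$.

Since $J'$ commutes with $h(J')$ and $J$ commutes with $h(J)$,
\[
J'D-DJ'=\eta\big(h(J)P-Ph(J)\big).
\]
We have $h(J)_{ij}=a_{i-j}$. For $n\ge1$, the $(n,0)$ entry of this identity reads
\[
\tfrac b2(d_{n-1}+d_{n+1})-(b\,d_{n+1}+\eta d_n)=\eta a_n,
\]
which is (1).

For (2), let $|\zeta|=1$ and consider the vectors
\[
\frac1{\sqrt{96K}}\sum_{i=0}^{K-1}\zeta^ie_{N+i},\qquad\frac1{\sqrt{96K}}\sum_{j=0}^{K-1}\zeta^je_{m-N+j}.
\]
Both are supported in $[N,N+K]$. By \eqref{eq:masses}, their images $f$ and $g$ in $L^2$ are bounded by $1$. Moreover, $|\langle f,(h(T_U)-h(T_W))g\rangle|=|\Phi_{m,K}(\zeta)|/96$. Now apply Lemma \ref{lem:reduction}(1) and \eqref{eq:masses}.
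\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:extension}]
Let $\vartheta=(\theta+\beta)/2$ and $K=\lceil1/u\rceil$. Then $1\le uK\le1+u$ and $1/3\le\eta K\le1$. We write $C_u$ for constants that depend only on $\theta,\beta,u$ and stay bounded for $0<u\le1$.

\emph{Extension to one ellipse.} By Lemma \ref{lem:neck}(2), for $k\ge0$ we have $|\Phi_{kK,K}|\le C_uMK^{-2\beta}e^{-\beta ukK}$ on the unit circle. A polynomial of degree $n$ is bounded on $|\zeta|\le R$, where $R\ge1$, by $R^n$ times its maximum on the unit circle. The degree of $\Phi_{kK,K}$ is less than $(k+2)K$, so
\[
|\Phi_{kK,K}(\zeta)|\le C_uMK^{-2\beta}e^{-(\beta-\vartheta)k}\qquad(|\zeta|\le e^{\vartheta u}).
\]
Hence $\Phi=\sum_{k\ge0}\Phi_{kK,K}$ is holomorphic on $|\zeta|<e^{\vartheta u}$ and bounded there by $C_uMK^{-2\beta}$. Every nonnegative integer is uniquely of the form $kK+i$ with $0\le i<K$. The $n$-th Taylor coefficient of $\Phi$ is therefore $d_n\min(1,(n+1)/K)$, which equals $d_n$ for $n\ge K-1$. Define
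\begin{equation}\label{eq:G}
G(t)=\Big(\frac{ib}\eta\sin t-1\Big)\Phi(e^{it}),\qquad Q(t)=H(t)-G(t)-G(-t).
\end{equation}
By Lemma \ref{lem:neck}(1), the $n$-th Fourier coefficient of $G$ is $a_n$ for $n\ge K$. It is zero for $n<-1$. So $Q$ is an even trigonometric polynomial of degree at most $K$. It follows that $H$ extends holomorphically to the strip $|\im t|<\vartheta u$. The extension is even and $2\pi$-periodic, and so it is a holomorphic function of $b\cos t$. This extends $h$ from $[-b,b]$ to $E_{\vartheta,u}$.

Any two of these ellipses intersect in a convex neighborhood of $0$. By the identity theorem, the extensions for different $u$ fit together to a holomorphic function on $\Omega_\vartheta$. It agrees with $h$ on $(-1,1)$, because $b\to1$ as $u\to0$.

\emph{A bound on the strip.} On the strip we have
\begin{equation}\label{eq:Gbound}
|G(\pm t)|\le C_uMK^{-2\beta}(1+K|\sin t|)\le C_uMK^{-2\beta}(1+K|t|).
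\end{equation}
For real $t$, we have $1-b\cos t\le(u^2+t^2)/2$. Lemma \ref{lem:reduction}(2) then gives
\begin{equation}\label{eq:Hbound}
|H(t)-h(1)|\le C_uMK^{-2\beta}(1+K|t|)^2 .
\end{equation}
The function $e^{iKt}(Q(t)-h(1))/(Kt+i)^2$ is bounded and holomorphic in the upper half-plane. By \eqref{eq:Gbound} and \eqref{eq:Hbound}, its modulus on the real line is at most $C_uMK^{-2\beta}$. By the Phragm\'en--Lindel\"of principle, the same bound holds in the half-plane. Since $Q$ is even and $K|\im t|\le1+u$ on the strip, $|Q(t)-h(1)|$ is bounded there by the right side of \eqref{eq:Hbound}, with a new $C_u$. Together with \eqref{eq:Gbound}, this shows that \eqref{eq:Hbound} holds on the whole strip.

\emph{The corners.} Let $z\in\Omega_\theta$ be close to $1$. By Lemma \ref{lem:geometry}(3) and (2), we can write $z=\cosh(u\sigma)/\cosh u$ with $u\le1$. The point $t=iu\sigma$ lies in the strip for this $u$, and $K|t|\le4$. Thus \eqref{eq:Hbound} yields
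\[
|h(z)-h(1)|\le CMK^{-2\beta}\le CMu^{2\beta}\le CM|z-1|^\beta .
\]
The same argument, centered at $t=\pi$, treats the corner $-1$. By Lemma \ref{lem:geometry}(1) and compactness, the rest of $\Omega_\theta$ is covered by finitely many ellipses $E_{\vartheta,u}$, chosen independently of $h$. On these, \eqref{eq:Hbound} with $|\re t|\le\pi$ gives $|h(z)-h(1)|\le CM$. Since also $|h(1)-h(-1)|\le4M$, both claimed estimates hold throughout $\Omega_\theta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:log}}\label{app:log}

For $A,B\in\cD$, telescoping gives $\|A^k-B^k\|_\square\le k\|A-B\|_\square$. For every polynomial $q(x)=\sum c_kx^k$, it follows that
\begin{equation}\label{eq:poly}
\omega_h(\eps)\le2\|h-q\|_{C[-1,1]}+\eps\sum_kk|c_k| .
\end{equation}
Thus $\omega_h(\eps)\to0$ by the Weierstrass theorem. The same argument, with polynomials in $(1+\cL)^{-1}\in\cD$, applies to $\nu_h$.

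(1) By Jackson's theorem \cite{DL}, there are polynomials $q$ of degree $n$ with $\|h-q\|_{C[-1,1]}\le Cn^{-\alpha}$. They are uniformly bounded on $[-1,1]$. By Bernstein's inequality on ellipses \cite{DL}, they are bounded by $C(1+\sqrt2)^n$ on $\mathbb D$, so $\sum k|c_k|\le C3^n$. Take $n=\lfloor\frac12\log(1/\eps)\rfloor$ in \eqref{eq:poly}.

(2) Fix $u>0$, and let $K\ge1/u$ run over powers of two. By Lemma \ref{lem:neck}(2), the polynomial
\[
\Psi_K=\Phi_{K+1,K}+\tfrac12\Phi_{2K+1,K}
\]
is $O(K^{-\alpha})$ on the unit circle. Its $n$-th coefficient is $d_n$ times the piecewise linear function of $n$ that equals $1$ at $2K$, is linear on $[K,2K]$ and $[2K,4K]$, and vanishes outside $(K,4K)$. These functions sum to $1$ for large $n$. Hence $\Phi=\sum_K\Psi_K$ converges uniformly on the circle and has coefficients $d_n$ for large $n$. By Bernstein's inverse theorem \cite{DL}, $\Phi(e^{it})$ is of class $C^\alpha$.

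Define $G$ and $Q$ by \eqref{eq:G}, with this $\Phi$. By Lemma \ref{lem:neck}(1), $Q$ is a trigonometric polynomial, so $H\in C^\alpha$. Thus $h$ is of class $C^\alpha$ on compact subintervals of $(-b,b)$. Finally, let $u\to0$. \qed

\subsection{Proof of Theorem \ref{thm:linear}}\label{app:linear}

For a finite complex matrix, put $|M|_\vee=\max|\sum M_{ij}f_ig_j|$, over $|f_i|,|g_j|\le1$. For a holomorphic function $v(z)=\sum c_nz^n$ on $\mathbb D$, put
\[
\Gamma(v)=\sup_N\big|(c_{i+j+1})_{0\le i,j\le N}\big|_\vee .
\]
Testing on the first column shows that $\sum_{n\ge1}|c_n|\le\Gamma(v)$. We recall two known results. The first is Peller's theorem for the symbol $(v(z)-v(0))/z$.

\begin{theorem}[Peller \cite{Peller82}, see also \cite{Peller07}]\label{thm:peller}
There is an absolute constant $C$ such that $C^{-1}\|v\|_B\le\Gamma(v)\le C\|v\|_B$ for every holomorphic $v$ on $\mathbb D$.
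\end{theorem}

\begin{theorem}[Grothendieck, see {\cite[Section 2]{Pisier}}]\label{thm:groth}
There is an absolute constant $K_G$ such that every finite complex matrix can be written as $M_{ij}=\xi_iV_{ij}\xi'_j$, where $\xi,\xi'$ are unit vectors in $\ell^2$ and $\|V\|_{\ell^2\to\ell^2}\le K_G|M|_\vee$.
\end{theorem}

\begin{lemma}\label{lem:hankel}
Let $v(z)=\sum c_nz^n$ be holomorphic on $\mathbb D$. Let $A,B\in\cD$ have $L^2$ operator norm less than $1$, and let $Y$ be bounded on $L^2$. Then
\[
\Big\|\sum_{i,j\ge0}c_{i+j+1}A^iYB^j\Big\|_\square\le K_G^2\,\Gamma(v)\,\|Y\|_\square .
\]
\end{lemma}

\begin{proof}
The series converges absolutely in operator norm. If $|f|,|g|\le1$, then $f_i=A^if$ and $g_j=B^jg$ are bounded by $1$. It therefore suffices to bound $\sum_{i,j\le N}c_{i+j+1}\langle f_i,Yg_j\rangle$ for arbitrary functions $f_i,g_j$ bounded by $1$. By approximation in $L^2$, we may assume that they are constant on the cells $I_k$ of a finite partition.

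Apply Theorem \ref{thm:groth} to $(c_{i+j+1})_{i,j\le N}$ and to the matrix $(\langle\chi_{I_k},Y\chi_{I_l}\rangle)_{k,l}$, whose norm $|\cdot|_\vee$ is at most $\|Y\|_\square$. Write the factorizations as $\xi_iV_{ij}\xi'_j$ and $\tilde\xi_k\tilde V_{kl}\tilde\xi'_l$. Our sum is the bilinear form of $V\otimes\tilde V$, evaluated at the vectors $(\xi_i\tilde\xi_kf_i|_{I_k})_{i,k}$ and $(\xi'_j\tilde\xi'_lg_j|_{I_l})_{j,l}$. Both have $\ell^2$ norm at most $1$.
\end{proof}

For $A,B$ as in the lemma, telescoping gives
\begin{equation}\label{eq:telescope}
v(A)-v(B)=\sum_{i,j\ge0}c_{i+j+1}A^i(A-B)B^j .
\end{equation}

For the converse we use a chain of rapidly growing layers. Given $q,N\in\mathbb N$, take layers $0,\dots,N$, where layer $j$ has $q^j$ nodes, and let $n$ be the total number of nodes. Join every node of layer $j$ to every node of layer $j+1$ with weight $q^{-j}/(q+1)$, and call the resulting matrix $S_q$. On a signal with value $f_j$ on layer $j$, it acts by
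\[
(S_qf)_j=\frac{qf_{j+1}+f_{j-1}}{q+1},
\]
where $f_j=0$ for $j\notin[0,N]$. So $S_q$ is a nonnegative normalized GSO, and for every $i\ge0$,
\begin{equation}\label{eq:shift}
(S_q^if)_0\to f_i\qquad(q\to\infty).
\end{equation}
Let $P$ be the projection onto the single node of layer $0$. Then $\langle f,Pg\rangle=f_0g_0/n$ and $\|P\|_\square=1/n$.

\begin{proof}[Proof of Theorem \ref{thm:linear}]
Assume (3), and write $h(z)=\sum c_nz^n$. Apply \eqref{eq:telescope} and Lemma \ref{lem:hankel} to $rA$ and $rB$, and let $r\uparrow1$. This gives $\omega_h(\eps)\le K_G^2\Gamma(h)\eps\le C\|h\|_B\eps$, which is (1). Moreover $\|h(A)\|_{\infty\to\infty}\le\sum|c_n|<\infty$, so \eqref{eq:upper} holds with $\theta=1$. Clearly (1) implies (2).

Assume that $\omega_h^+(\eps)\le M\eps$. By Proposition \ref{prop:extension}, $h$ extends to $\bigcup_{\theta<1}\Omega_\theta=\mathbb D$, say $h(z)=\sum c_nz^n$. Let $0<r<1$ and $A=rS_q$. For $0<t<1-r$, Lemma \ref{lem:reduction}(1) gives $\|h(A+tP)-h(A)\|_\square\le Mt/n$. Test this on signals $f,g$ that are bounded by $1$ and constant on layers. Using \eqref{eq:telescope}, dividing by $t/n$ and letting $t\to0$, we obtain
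\[
\Big|\sum_{i,j\ge0}c_{i+j+1}\,r^{i+j}(S_q^if)_0\,(S_q^jg)_0\Big|\le M .
\]
Let $q\to\infty$, using \eqref{eq:shift} and dominated convergence, and then let $r\uparrow1$. This gives $|\sum_{i,j\le N}c_{i+j+1}f_ig_j|\le M$. Hence $\Gamma(h)\le M$, and $\|h\|_B\le CM$ by Theorem \ref{thm:peller}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:laplace}}\label{app:laplace}

(1) Let $R(z)=(z-\cL)^{-1}$, $R'(z)=(z-\cL')^{-1}$ and $\eps=d(\cL,\cL')$. Identity \eqref{eq:move} remains valid, since the resolvent identity also holds on $\mathcal H^\perp$, where the resolvents vanish. By \eqref{eq:RT}, the filter $1/(1+\lambda)$ satisfies \eqref{eq:upperL}. Subtracting a multiple of it, we may assume that $h(0)=0$. Then $|h(z)|\le C\min(t,1/t)^\beta$ on $\Sigma_\beta$, where $t=|z|$.

Fix $\vartheta\in(\theta,\beta)$. As in \ref{app:upper}, Cauchy's formula gives the absolutely convergent integral
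\[
h(\cL)=\frac1{2\pi i}\int_{\partial\Sigma_\vartheta}h(z)R(z)\,dz .
\]
On the contour, Lemma \ref{lem:resolvent} bounds $R(z)$ and $R'(z)$ by $C/t$ on $L^p$ and $L^{p'}$. This gives the first bound in \eqref{eq:upperL}.

The operators $R(-t)$ and $R'(-t)$ have norm at most $1/t$ on $L^1$, $L^2$ and $L^\infty$. By \eqref{eq:move} for the points $-t$ and $-1$,
\[
\|R(-t)-R'(-t)\|_\square\le\Big(1+\frac{|t-1|}t\Big)^2\eps\le4\max(1,t^{-2})\,\eps .
\]
Now use \eqref{eq:RT}, and then \eqref{eq:move} for the points $z$ and $-t$. This yields
\[
\|R(z)-R'(z)\|_{p\to p'}\le Ct^{-1}\max(t,1/t)^\theta\eps^\theta .
\]
Since $\theta<\beta$, integrating against $|h(z)|$ gives the second bound.

(2) Let $\nu_h^+(\eps)\le M\eps^\beta$, and fix $\vartheta\in(\theta,\beta)$. For $\kappa\ge0$ and $s>0$, consider the filter $h_{\kappa,s}(x)=h(\kappa+s(1-x))$ on $[-1,1]$. Let $A,B$ be a pair as in the definition of $\omega^+$. Lemma \ref{lem:reduction}(3) applies to
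\[
\Lambda=\kappa+s(I-A)=(s+\kappa)\Big(I-\frac s{s+\kappa}A\Big),\qquad\Lambda'=\kappa+s(I-B).
\]
The matrices $(1+\Lambda)^{-1}$ and $(1+\Lambda')^{-1}$ have norm at most $1/(1+\kappa)$ on $L^1$ and $L^\infty$. Their difference therefore has cut norm at most $s(1+\kappa)^{-2}\|A-B\|_\square$, and so
\[
\omega^+_{h_{\kappa,s}}(\eps)\le Ms^\beta(1+\kappa)^{-2\beta}\eps^\beta .
\]
By Proposition \ref{prop:extension}, the function $w\mapsto h(\kappa+w)$ extends holomorphically to $s(1-\Omega_\vartheta)$, and satisfies there
\begin{equation}\label{eq:translate}
|h(\kappa+w)-h(\kappa)|\le CM(1+\kappa)^{-2\beta}|w|^\beta,
\end{equation}
with $C$ independent of $s$ and $\kappa$. By Lemma \ref{lem:geometry}(3), this holds on all of $\Sigma_\vartheta$. The case $\kappa=0$ gives the extension of $h$ and the estimate at $0$. By the identity theorem, the extensions for $\kappa>0$ are translates of this one.

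Lemma \ref{lem:reduction}(3) for $1\times1$ matrices gives $|h(\kappa)-h(\kappa')|\le M|(1+\kappa)^{-1}-(1+\kappa')^{-1}|^\beta$. Letting $\kappa'\to\infty$, we get $|h(\kappa)|\le M(1+\kappa)^{-\beta}$. Choose $\delta>0$ such that $z-\delta|z|\in\Sigma_\vartheta$ for all $z\in\Sigma_\theta$. Then \eqref{eq:translate}, with $\kappa=\delta|z|$ and $w=z-\kappa$, gives $|h(z)|\le CM|z|^{-\beta}$ on $\Sigma_\theta$. \qed

\subsection{Proof of Theorem \ref{thm:linearL}}\label{app:linearL}

Clearly (1) implies (2). If (2) holds, then $h$ is holomorphic on the right half-plane by Proposition \ref{prop:laplace}(2). We may thus assume holomorphy throughout. Put $h_1(z)=(1+z)h(z)$, and for $s\ge1$ let
\[
v_s(z)=h_2(s(1-z))=\sum_nc_nz^n\qquad(z\in\mathbb D).
\]
The substitution $x=s(1-r)$ and the maximum principle give
\[
\frac{\|v_s\|_B}s=|h_2'(s)|+\int_0^s\max_{|z-s|\le s-x}|h_2''(z)|\,dx .
\]
For fixed $x$, the discs $|z-s|\le s-x$ increase with $s$, and their union is $\{\re z>x\}\cup\{x\}$. The integral therefore increases to the one in \eqref{eq:halfplane}, which also bounds $|h_2'(s)-h_2'(1)|$. By Theorem \ref{thm:peller}, condition \eqref{eq:halfplane} is equivalent to
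\begin{equation}\label{eq:uniform}
\sup_{s\ge1}\Gamma(v_s)/s<\infty .
\end{equation}

Let $A,B\in\cD$ have $L^2$ operator norm less than $1$. Put $\Lambda=s(I-A)$, $\Lambda'=s(I-B)$, $R=(1+\Lambda)^{-1}$, $R'=(1+\Lambda')^{-1}$ and $Y=R-R'=sR(A-B)R'$. We have
\[
R\big(h_2(\Lambda)-h_2(\Lambda')\big)R'=h_1(\Lambda)R'-Rh_1(\Lambda')=h(\Lambda)-h(\Lambda')-h_1(\Lambda)Y-Yh_1(\Lambda').
\]
Expanding the left side by \eqref{eq:telescope} for $v_s$, we obtain
\begin{equation}\label{eq:key}
h(\Lambda)-h(\Lambda')=\frac1s\sum_{i,j\ge0}c_{i+j+1}A^iYB^j+h_1(\Lambda)Y+Yh_1(\Lambda').
\end{equation}

\emph{(3) implies (1).} Assume \eqref{eq:uniform}. For $\lambda=s(1-x)$ with $|x|<1$,
\[
h_1(\lambda)=\frac{h(0)}{1+\lambda}+\frac\lambda{1+\lambda}\cdot\frac{h_2(\lambda)-h_2(0)}\lambda,\qquad
\frac{h_2(\lambda)-h_2(0)}\lambda=-\frac1s\sum_{i\ge0}\Big(\sum_{j\ge0}c_{i+j+1}\Big)x^i .
\]
By the definition of $\Gamma$, we have $\sum_i|\sum_jc_{i+j+1}|\le\Gamma(v_s)$. The operators $A$ and $R$ are contractions on $L^1$ and $L^\infty$. Hence $h_1(\Lambda)$ and $h(\Lambda)=Rh_1(\Lambda)$ have norm at most $|h(0)|+2\Gamma(v_s)/s$ on these spaces, and the same holds for $\Lambda'$. By \eqref{eq:key} and Lemma \ref{lem:hankel},
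\[
\|h(\Lambda)-h(\Lambda')\|_\square\le C\|Y\|_\square,
\]
with $C$ independent of $s$, $A$ and $B$. Apply this to the approximations \eqref{eq:yosida} of $\cL$ and $\cL'$, and let $s\to\infty$. This gives \eqref{eq:upperL} with $\theta=1$, and in particular (1).

\emph{(2) implies (3).} Let $\nu_h^+(\eps)\le M\eps$. With $S_q$ and $P$ from \ref{app:linear}, and $0<r<1$, take
\[
A=rS_q,\qquad B=A+\frac ts(1+\Lambda)P(1+\Lambda).
\]
For small $t>0$, Lemma \ref{lem:reduction}(3) applies to this pair, and $Y=-tP+O(t^2)$. Test \eqref{eq:key} on signals $f,g$ that are bounded by $1$, constant on layers, and zero on layer $0$. Since $Pf=Pg=0$, the last two terms contribute $O(t^2)$. Divide by $t/n$ and let $t\to0$. Then let $q\to\infty$ and $r\uparrow1$, as in the proof of Theorem \ref{thm:linear}. We find that
\[
\Big|\sum_{i,j=1}^Nc_{i+j+1}f_ig_j\Big|\le sM .
\]
In particular, $\sum_{n\ge3}|c_n|\le sM$. Restoring the row $i=0$ and the column $j=0$ gives
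\[
\Gamma(v_s)\le sM+2\sum_{n\ge1}|c_n|\le3sM+2|c_1|+2|c_2| .
\]
By Proposition \ref{prop:laplace}(2), $|h(z)|\le C/|z|$ on $\Sigma_{3/4}$, which contains the disc $|z-s|\le s/2$. Thus $|v_s(z)|\le Cs$ for $|z|\le1/2$ and $s\ge1$. Cauchy's estimates give $|c_1|+|c_2|\le Cs$, and \eqref{eq:uniform} follows. \qed

\begin{thebibliography}{99}\small

\bibitem{Amran} O.~Amran, T.~Gilat and R.~Levie, \emph{A graphop analysis of graph neural networks on sparse graphs: generalization and universal approximation}, arXiv:2602.08785, 2026.

\bibitem{BGT} C.~Batty, A.~Gomilko and Y.~Tomilov, \emph{A Besov algebra calculus for generators of operator semigroups and related norm-estimates}, Math. Ann. 379 (2021).

\bibitem{BCCZ} C.~Borgs, J.~T. Chayes, H.~Cohn and Y.~Zhao, \emph{An $L^p$ theory of sparse graph convergence I: limits, sparse random graph models, and power law distributions}, Trans. Amer. Math. Soc. 372 (2019).

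\bibitem{CD} A.~Carbonaro and O.~Dragi\v{c}evi\'c, \emph{Functional calculus for generators of symmetric contraction semigroups}, Duke Math. J. 166 (2017).

\bibitem{ClercStein} J.~L. Clerc and E.~M. Stein, \emph{$L^p$-multipliers for noncompact symmetric spaces}, Proc. Nat. Acad. Sci. USA 71 (1974).

\bibitem{Defferrard} M.~Defferrard, X.~Bresson and P.~Vandergheynst, \emph{Convolutional neural networks on graphs with fast localized spectral filtering}, NeurIPS, 2016.

\bibitem{DL} R.~A. DeVore and G.~G. Lorentz, \emph{Constructive Approximation}, Springer, 1993.

\bibitem{FTP} A.~Fig\`a-Talamanca and M.~A. Picardello, \emph{Harmonic Analysis on Free Groups}, Marcel Dekker, 1983.

\bibitem{Gama} F.~Gama, J.~Bruna and A.~Ribeiro, \emph{Stability properties of graph neural networks}, IEEE Trans. Signal Process. 68 (2020).

\bibitem{HKV} M.~Haase, P.~C. Kunstmann and H.~Vogt, \emph{On the numerical range of generators of symmetric $L_\infty$-contractive semigroups}, Arch. Math. 107 (2016).

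\bibitem{Janson} S.~Janson, \emph{Graphons, cut norm and distance, couplings and rearrangements}, NYJM Monographs 4, 2013.

\bibitem{Kenlay} H.~Kenlay, D.~Thanou and X.~Dong, \emph{Interpretable stability bounds for spectral graph filters}, ICML, 2021.

\bibitem{Keriven} N.~Keriven, A.~Bietti and S.~Vaiter, \emph{Convergence and stability of graph convolutional networks on large random graphs}, NeurIPS, 2020.

\bibitem{Koke23} C.~Koke, \emph{Limitless stability for graph convolutional networks}, preprint, 2023.

\bibitem{Koke26} C.~Koke, Y.~Shen, A.~Saroha, M.~Eisenberger, B.~Rieck, M.~Bronstein and D.~Cremers, \emph{Graph neural networks are not continuous across graph resolutions}, ICML, 2026, arXiv:2605.31315.

\bibitem{LeJegelka} T.~Le and S.~Jegelka, \emph{Limits, approximation and size transferability for GNNs on sparse graphs via graphops}, NeurIPS, 2023.

\bibitem{Levie23} R.~Levie, \emph{A graphon-signal analysis of graph neural networks}, NeurIPS, 2023.

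\bibitem{LevieJMLR} R.~Levie, W.~Huang, L.~Bucci, M.~M. Bronstein and G.~Kutyniok, \emph{Transferability of spectral graph convolutional neural networks}, J. Mach. Learn. Res. 22 (2021).

\bibitem{LIK} R.~Levie, E.~Isufi and G.~Kutyniok, \emph{On the transferability of spectral graph filters}, SampTA, 2019.

\bibitem{Cayley} R.~Levie, F.~Monti, X.~Bresson and M.~M. Bronstein, \emph{CayleyNets: graph convolutional neural networks with complex rational spectral filters}, IEEE Trans. Signal Process. 67 (2019).

\bibitem{Levin} E.~Levin, Y.~Ma, M.~D\'iaz and S.~Villar, \emph{On transferring transferability: towards a theory for size generalization}, arXiv:2505.23599, 2025.

\bibitem{LP} V.~A. Liskevich and M.~A. Perelmuter, \emph{Analyticity of submarkovian semigroups}, Proc. Amer. Math. Soc. 123 (1995).

\bibitem{Lovasz} L.~Lov\'asz, \emph{Large Networks and Graph Limits}, American Mathematical Society, 2012.

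\bibitem{MLK} S.~Maskey, R.~Levie and G.~Kutyniok, \emph{Transferability of graph neural networks: an extended graphon approach}, Appl. Comput. Harmon. Anal. 63 (2023), arXiv:2109.10096.

\bibitem{Peller82} V.~V. Peller, \emph{Estimates of functions of power bounded operators on Hilbert spaces}, J. Operator Theory 7 (1982).

\bibitem{Peller07} V.~V. Peller, \emph{On S.~Mazur's problems 8 and 88 from the Scottish Book}, Studia Math. 180 (2007), arXiv:math/0703716.

\bibitem{Pisier} G.~Pisier, \emph{Grothendieck's theorem, past and present}, Bull. Amer. Math. Soc. 49 (2012).

\bibitem{Ruiz} L.~Ruiz, L.~F.~O. Chamon and A.~Ribeiro, \emph{Transferability properties of graph neural networks}, IEEE Trans. Signal Process. 71 (2023).

\bibitem{Yan} M.~Yan, Z.~Wang and S.~Tang, \emph{Zero-shot size transfer for neural ODEs on sparse random graphs: graphon limits and adjoint convergence}, arXiv:2606.26662, 2026.

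\end{thebibliography}
\end{document}
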